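# Unicolor clustering with dimensionality reduction: A short proof of NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unicolor Clustering with Dimensionality Reduction (UCDR) was introduced by Huynh and Hormozdiari as a model for predicting a disorder with almost no false positives. Its decision version asks for a nonempty set of dimensions and a center such that, in the $\ell_1$ distance on those dimensions, every blue point is at least as close to the center as every red point. They showed that this problem is NP-complete by combining the hardness of the equal subset sum problem with an analysis of the facets of an $\ell_1$ ball. We give a short proof that needs neither ingredient. One elementary inequality replaces the dimensions and the center by a vector of signs, and this vector directly encodes a truth assignment of a 3SAT formula. The hard instances have one red point and coordinates in $\{-1,0,1,2\}$, so the problem is in fact strongly NP-complete.

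## 1 Introduction

A genetic test for a severe disorder should very rarely flag an unaffected person. One way to design such a test is to select some features and look for a ball, in the space of those features, that holds affected cases (blue points) and keeps out unaffected controls (red points). Huynh and Hormozdiari [1] formalized this task as the UCDR problem. Their theorem that its decision version is NP-complete [1, supplementary Theorem 2] motivates the relaxation solved by their prediction tool, Odin.

**Earlier proof:** The only earlier proof that we know is the one in [1]. It starts from the equal subset sum problem, whose NP-completeness is a theorem of Woeginger and Yu [2]. A vector $\mathbf a$ of positive numbers is mapped to two blue points $\pm\mathbf a$ and a red point at the origin. A convexity argument puts all three points on one facet of an enclosing $\ell_1$ ball, and the equation of that facet yields two subsets with equal sums. The converse direction and membership in NP are left to the reader. These three-point instances are exactly a restatement of equal subset sum (Section S1), so the combinatorial part of that proof lies in [2].

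**Related problems:** Eiben et al. [3] proved NP-completeness of separation by a Hamming ball, where the center is binary and all dimensions are used. Barceló et al. [4] proved NP-completeness of counterfactual explanation for nearest neighbor classifiers in the $\ell_1$ distance. The condition on signs that we use below is a three-valued relative of Pointcheval's perceptrons problem [5].

In this paper, we reduce 3SAT directly to the UCDR decision problem, and we prove both directions of the reduction as well as membership in NP. All of the geometry is contained in two one-line chains of inequalities. We take from [1] the choice of a single red point at the origin, and our sign vector plays the role of the facet equation there. The inequality we use is the standard duality between the $\ell_1$ and $\ell_\infty$ norms. Writing a clause as a linear inequality goes back to Karp's reduction to 0–1 integer programming [6].

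## 2 Methods

### 2.1 UCDR problem definition and notations

An instance consists of two finite sets $B,R\subset\mathbb Q^n$ of blue and red points. For a set $I$ of dimensions, write $\|\mathbf p\|_I=\sum_{i\in I}|p_i|$. A *solution* is a nonempty set $I$ together with a center $\mathbf c\in\mathbb R^n$ such that

$$\|\mathbf c-\mathbf b\|_I\le\|\mathbf c-\mathbf r\|_I\qquad\text{for all }\mathbf b\in B,\ \mathbf r\in R. \tag{1}$$

The coordinates of $\mathbf c$ outside $I$ play no role. The *UCDR decision problem* of [1] asks whether a solution exists.

**Sign vectors:** A *sign vector* is a nonzero vector $\mathbf s\in\{-1,0,1\}^n$. If $I=\{i: s_i\ne0\}$ is its support, then comparing term by term gives, for every $\mathbf p\in\mathbb R^n$,

$$\mathbf s\cdot\mathbf p\le\|\mathbf p\|_I,\qquad\text{with equality if } s_ip_i\ge0\text{ for all } i. \tag{2}$$

### 2.2 Replacing the center by a sign vector

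**Lemma 1.** *An instance with $R=\{\mathbf 0\}$ has a solution if and only if some sign vector $\mathbf s$ satisfies $\mathbf s\cdot\mathbf b\ge0$ for all $\mathbf b\in B$.*

*Proof.* Given a solution $(I,\mathbf c)$, choose $\mathbf s$ with support $I$ so that $s_ic_i\ge0$ for all $i$. By (1) and (2), every blue point $\mathbf b$ satisfies

$$\mathbf s\cdot(\mathbf c-\mathbf b)\le\|\mathbf c-\mathbf b\|_I\le\|\mathbf c\|_I=\mathbf s\cdot\mathbf c,$$

so $\mathbf s\cdot\mathbf b\ge0$.

Conversely, given $\mathbf s$, let $I$ be its support and put $\mathbf c=M\mathbf s$, where $M>0$ bounds the absolute values of all blue coordinates. The equality case of (2) applies to both $\mathbf c-\mathbf b$ and $\mathbf c$, so

$$\|\mathbf c-\mathbf b\|_I=\mathbf s\cdot(\mathbf c-\mathbf b)\le\mathbf s\cdot\mathbf c=\|\mathbf c\|_I. \qquad\square$$

## 3 Results

We rely on two textbook facts. The second is needed only for membership in NP.

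**Remark 2.** *(a) 3SAT is NP-complete: this is the problem of deciding whether a conjunction of clauses, each a disjunction of three literals on distinct variables, is satisfiable [7, 8]. (b) Whether a finite system of non-strict linear inequalities with rational coefficients has a real solution can be decided in polynomial time [9].*

**Theorem 3.** *The UCDR decision problem is NP-complete. It remains so when there is one red point and all coordinates lie in $\{-1,0,1,2\}$.*

*Proof.* **Hardness.** Take a 3SAT formula on variables $x_1,\dots,x_m$, and let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^{m+1}$. Place one red point at the origin. The blue points are

- $\mathbf v(x_i)=\mathbf e_i$ and $\mathbf v(\neg x_i)=\mathbf e_0-\mathbf e_i$, for each variable $x_i$;
- $\mathbf v(\alpha)+\mathbf v(\beta)+\mathbf v(\gamma)-\mathbf e_0$, for each clause $\alpha\vee\beta\vee\gamma$.

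The construction takes polynomial time, and all coordinates lie in $\{-1,0,1,2\}$. By Lemma 1, a solution exists exactly when some sign vector $\mathbf s$ has a nonnegative inner product with every blue point.

For the points of the first kind, this requirement reads $0\le s_i\le s_0$ for $i=1,\dots,m$. Since $\mathbf s\neq\mathbf 0$, it holds exactly when $s_0=1$ and $(s_1,\dots,s_m)\in\{0,1\}^m$. View $(s_1,\dots,s_m)$ as a truth assignment. Then $\mathbf s\cdot\mathbf v(\alpha)$ is the truth value of the literal $\alpha$, so the requirement for a clause point says that at least one literal of the clause is true. Hence the instance has a solution if and only if the formula is satisfiable.

**Membership in NP.** For an arbitrary instance, guess a nonempty set $I$ and, for each input point $\mathbf p$, a sign vector $\mathbf s^{\mathbf p}$ with support $I$. Using Remark 2(b), test whether some $\mathbf c$ satisfies the linear system

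$$
\begin{aligned}
s^{\mathbf p}_i\,(c_i-p_i)&\ge0 &&(\mathbf p\in B\cup R,\ i\in I),\\
\mathbf s^{\mathbf b}\cdot(\mathbf c-\mathbf b)&\le\mathbf s^{\mathbf r}\cdot(\mathbf c-\mathbf r) &&(\mathbf b\in B,\ \mathbf r\in R).
\end{aligned}
$$

When the first line holds, (2) shows that the second line is exactly (1). Every solution $(I,\mathbf c)$ satisfies the first line for some choice of signs. Thus some guess succeeds if and only if a solution exists. $\square$

## 4 Conclusion

With one red point, choosing the dimensions and the center amounts to choosing one sign vector, and each blue point imposes one linear inequality on it. This lets us write a Boolean formula directly as a set of blue points. The argument avoids both the facet analysis and the equal subset sum theorem, and it shows that the hardness of UCDR does not depend on large coordinates. The supplementary materials record two further uses of Lemma 1, neither of which is needed for Theorem 3.

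## References

[1] L. Huynh and F. Hormozdiari, "Ultra-accurate complex disorder prediction: Case study of neurodevelopmental disorders," *bioRxiv*, doi:10.1101/129775, 2017.

[2] G. J. Woeginger and Z. Yu, "On the equal-subset-sum problem," *Information Processing Letters*, vol. 42, no. 6, pp. 299–302, 1992.

[3] E. Eiben, R. Ganian, I. Kanj, S. Ordyniak, and S. Szeider, "The computational complexity of concise hypersphere classification," in *Proc. ICML*, 2023. arXiv:2312.07103.

[4] P. Barceló, A. Kozachinskiy, M. Romero Orth, B. Subercaseaux, and J. Verschae, "Explaining $k$-nearest neighbors: Abductive and counterfactual explanations," arXiv:2501.06078, 2025.

[5] D. Pointcheval, "A new identification scheme based on the perceptrons problem," in *EUROCRYPT '95*, LNCS 921, pp. 319–328, 1995.

[6] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, pp. 85–103, Plenum Press, 1972.

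[7] S. A. Cook, "The complexity of theorem-proving procedures," in *Proc. 3rd ACM Symposium on Theory of Computing*, pp. 151–158, 1971.

[8] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[9] L. G. Khachiyan, "A polynomial algorithm in linear programming," *Soviet Mathematics Doklady*, vol. 20, pp. 191–194, 1979.

## Supplementary materials

### S1 Three-point instances

Let $B=\{\mathbf a,-\mathbf a\}$ and $R=\{\mathbf 0\}$, where all $a_i>0$. By Lemma 1, a solution exists if and only if $\mathbf s\cdot\mathbf a=0$ for some sign vector $\mathbf s$. This says that $\mathbf a$ has equal sums over the disjoint sets $\{i:s_i=1\}$ and $\{i:s_i=-1\}$. Both sets are nonempty, because $\mathbf s\ne\mathbf 0$ and the $a_i$ are positive. Deciding whether two such sets exist is the equal subset sum problem, which is NP-complete [2]. So Lemma 1 also recovers the reduction of [1], and with it hardness for three points.

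### S2 The optimization version

The optimization problem in [1, Section 2.2.1] selects $k$ dimensions and an open ball with no red point in it, and maximizes the number of blue points in the ball. All blue points can be covered exactly when (1) can be satisfied with strict inequalities. This never happens in the instances of Section S1, where the red point is the midpoint of the blue ones. A small change to our construction handles this version.

**Corollary 4.** *With $k$ part of the input, the UCDR optimization problem is NP-hard, whether it requires $|I|\le k$ or $|I|=k$.*

*Proof.* Make the middle inequality strict in both chains in the proof of Lemma 1. This shows that, for $R=\{\mathbf 0\}$, strict separation on $I$ is possible if and only if some sign vector with support $I$ has a positive inner product with every blue point.

In the construction of Theorem 3, replace each blue point $\mathbf b$ by $2\mathbf b+\mathbf e_0$. The two points of a variable now sum to $4\mathbf e_0$, which forces $s_0=1$. Given $s_0=1$, the condition $2\,\mathbf s\cdot\mathbf b+1>0$ is equivalent to $\mathbf s\cdot\mathbf b\ge0$, because $\mathbf s\cdot\mathbf b$ is an integer. Hence all blue points can be covered on some set of dimensions if and only if the formula is satisfiable.

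Finally, set $k=m+1$ and append $m$ zero coordinates to every point. The new coordinates affect no inner product, and they allow any nonempty support in the original coordinates to be padded to size exactly $k$. $\square$
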